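\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}

\title{A Short Proof of Second-order Optimality Conditions for Time-Optimal Control of Semilinear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We give a short proof of a corrected form of the first and second-order necessary conditions of Khanh, Kien and R\"osch for semilinear parabolic control problems with free final time, mixed pointwise constraints and terminal constraints. An explicit parametrization of solutions of the state equation reduces the proof to one separation argument and classical linear estimates. We assume that the leading coefficients are Lipschitz. To represent the multiplier of the mixed constraint by a function, we also assume that the control derivative of this constraint stays away from zero where the constraint is almost active. Adding an $L^2$-continuity assumption on the terminal functionals, we prove their sufficient conditions as well. These three assumptions replace hypotheses of the 2024 preprint, and examples show that in each case the original hypothesis is not enough.}

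\medskip
\noindent{\bf Key words.} Free final time, semilinear parabolic equation, mixed constraints, second-order conditions, regularity of multipliers.

\section{Introduction}

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded domain with $C^2$ boundary $\Gamma$. Put $Q_T=\Omega\times(0,T)$, $\Sigma_T=\Gamma\times[0,T]$ and
\[
Y^r_T=\{y:\ y,\ y_t,\ D_xy,\ D_x^2y\in L^r(Q_T),\ y=0\text{ on }\Sigma_T\}.
\]
We study the following problem $(P)$ in the unknowns $T>0$, $y\in Y^2_T\cap C(\overline Q_T)$ and $u\in L^\infty(Q_T)$:
\begin{align}
&J(T,y,u)=\psi_0(T,y(T))+\int_{Q_T}L(x,t,y,u)\,dxdt\to\inf,\\
&y_t+Ay+\psi(x,t,y)=u\ \text{ in }Q_T,\qquad y(0)=y_0,\\
&\psi_i(T,y(T))\le0,\quad i=1,\dots,m,\\
&a\le g(x,t,y,u)\le b\ \text{ a.e. in }Q_T.
\end{align}
Here $a<b$ and $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$. The set of feasible triples is $\Phi$.

For problems with free final time, Maurer and Oberle \cite{MO} obtained sufficient conditions for ordinary differential equations, and Raymond and Zidani \cite{RZ} proved a maximum principle for semilinear parabolic equations. Bonifacius, Pieper and Vexler \cite{BPV} gave second-order conditions for linear parabolic equations with control constraints. Problem $(P)$ was treated by Khanh, Kien and R\"osch \cite{KKR}. Their main theorem (Theorem 3.1) gives first and second-order necessary conditions, and their Theorem 3.2 gives sufficient conditions. All our references to \cite{KKR} concern the preprint of November 2024. We have not examined the text of the journal version \cite{KKRj} and make no claim about its hypotheses.

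In \cite{KKR} the state equation is kept as an equality constraint. The necessary conditions then rest on the solvability theory of the semilinear equation, Lyusternik's theorem, Robinson's constraint qualification and Berge's theorem. The multipliers are identified by means of parabolic equations with measure data and a Stieltjes measure attached to an extra state variable.

Our proof needs none of these tools. After time is rescaled, we take the final time and $u-\psi(x,t,y)$ as free variables. The state then solves a \emph{linear} equation, and both $y$ and $u$ are given by the explicit formula \eqref{S}. What remains of the cost and the constraints is described by a convex set with interior points. A single separation produces the multipliers and the second-order inequality, directly on the closed critical cone. The adjoint state comes from the duality between $L^p$ and $L^q$. The only results on differential equations that we use are the classical linear estimates in Lemma \ref{linear}.

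The theorems of \cite{KKR} cannot be proved exactly as printed, because they admit counterexamples. We make three corrections.
\begin{itemize}
\item The $a_{ij}$ are Lipschitz. Continuity is not enough (Example \ref{ex-a}).
\item The hypothesis $1/g_u\in L^p$ is replaced by a positive lower bound for $|g_u|$ on the almost active set. No finite $p$ is enough for either theorem (Examples \ref{ex-nec} and \ref{ex-suf}). In the necessary conditions this bound serves only to make the multiplier of the mixed constraint a function. We prove them with a multiplier in $(L^\infty)^*$ without any nondegeneracy assumption on $g_u$.
\item For the sufficient conditions only, the second derivatives of the $\psi_i$ are continuous at the reference point as forms on $\R\times L^2(\Omega)$. Boundedness of each single form is not enough (Example \ref{ex-term}).
\end{itemize}
With these corrections we obtain all conclusions of both theorems. Assumptions of the first two kinds, namely $a_{ij}\in C^1(\overline\Omega)$ and $1/g_u\in L^\infty$, also appear in Khanh's recent paper on an infinite horizon \cite{Kh}.

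The ingredients have well-known origins. Time is rescaled in \cite{MO,BPV,KKR}, and in \cite{BPV} the state of a linear equation is then eliminated. A substitution for the control is used in \cite{MRT,KK}, there to simplify the mixed constraint. Lemma \ref{sep} is a form of the classical argument with parabolic arcs; see \cite{BZ}, \cite[Section 3.2]{BS} and \cite[Proposition 2.1]{KKR}. The regularity of the adjoint state is obtained by Stampacchia's duality method \cite{St}. It is known that the singular part of a multiplier is carried by the set where a mixed constraint is not regular; see \cite{CT} for a parabolic problem and \cite{DO,BC} for ordinary differential equations. The sufficiency proof is the usual argument by contradiction, as in \cite{KKR}, carried out in a weighted norm because the multiplier may be unbounded.

Section 2 contains the separation lemma and the linear estimates. The theorems and the examples are in Section 3. Section 4 removes the free time interval and the state equation, and Section 5 proves the theorems.

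\section{Related results}

\subsection{Mathematical programming problem}

For a convex subset $P$ of a Banach space $E$ and $v_0\in P$, we write
\[
N(P,v_0)=\{\nu\in E^*:\langle\nu,v-v_0\rangle\le0\ \ \forall v\in P\},\qquad \operatorname{cone}(P-v_0)=\bigcup_{r>0}r(P-v_0).
\]

\begin{lemma}\label{sep}
Let $X$ and $E$ be Banach spaces, and let $P\subset E$ be convex with nonempty interior. Let $\Psi$ be a $C^2$ map from a neighborhood of $0\in X$ into $E\setminus\inte P$, with $\Psi_0:=\Psi(0)\in P$. Suppose that $h$ lies in the closure of
\[
R=\{h\in X:\ \Psi_0+s\Psi'(0)h\in P\text{ for some }s>0\}.
\]
Then there is a nonzero $\nu\in N(P,\Psi_0)$ such that $\nu\circ\Psi'(0)=0$ and $\langle\nu,\Psi''(0)[h,h]\rangle\ge0$.
\end{lemma}

\begin{proof}
We claim that the open convex cone $O=\bigcup_{r>0}r(\inte P-\Psi_0)$ does not meet the affine space
\[
M=\{\Psi'(0)k+\tfrac12\Psi''(0)[h,h]:\ k\in X\}.
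\]
Otherwise $\Psi_0+v/r\in\inte P$ for some $r>0$ and some $v=\Psi'(0)k+\frac12\Psi''(0)[h,h]$. This inclusion survives a small change of $h$, so we may assume $h\in R$. Taylor's formula gives
\[
\Psi(\varepsilon h+\varepsilon^2k)=\Big(1-\frac\varepsilon s-r\varepsilon^2\Big)\Psi_0+\frac\varepsilon s\big(\Psi_0+s\Psi'(0)h\big)+r\varepsilon^2\Big(\Psi_0+\frac vr+o(1)\Big).
\]
For small $\varepsilon>0$ this is a convex combination of three points of $P$, the last of which is interior. Hence it lies in $\inte P$, a contradiction.

By the Hahn--Banach theorem, $\sup_O\nu\le\inf_M\nu$ for some $\nu\ne0$. The supremum is $0$ because $O$ is a cone. Since $\inte P$ is dense in $P$, we get $\nu\in N(P,\Psi_0)$. The other two assertions say that $\nu\ge0$ on $M$.
\end{proof}

\subsection{State equation}

Fix $p$ with $1+N/2<p<N+2$, and let $q$ be its conjugate exponent. Let $\xi$ stand for $(t,y)$ or $(t,y,u)$, with $t\ge0$, and let primes denote derivatives in $\xi$. We call a function $\ell(x,\xi)$ \emph{uniformly $C^2$} if it is measurable in $x$ and $C^2$ in $\xi$, and if on bounded sets of $\xi$ the derivatives $\ell',\ell''$ are bounded and $\ell''$ is uniformly continuous, uniformly in $x\in\Omega$.

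\begin{itemize}
\item[$(H1)$] The coefficients $a_{ij}=a_{ji}$ are Lipschitz on $\overline\Omega$ and uniformly elliptic.
\item[$(H2)$] $\psi$ is uniformly $C^2$, and $\psi(\cdot,\cdot,0)\in L^p(Q_T)$ for all $T>0$.
\item[$(H3)$] $y_0\in H^1_0(\Omega)\cap W^{2-2/p,p}(\Omega)$.
\end{itemize}

We quote three facts from \cite{LSU}: (a) is Theorem IV.9.1, (b) follows from Lemmas II.3.3 and II.3.4, and (c) is Theorem III.7.1.

\begin{lemma}\label{linear}
Assume $(H1)$, and let $c\in L^\infty(Q_T)$.
\begin{itemize}
\item[(a)] Let $r\in\{2,p\}$, $f\in L^r(Q_T)$ and $\zeta\in H^1_0(\Omega)\cap W^{2-2/r,r}(\Omega)$. The problem $y_t+Ay+cy=f$, $y(0)=\zeta$ has exactly one solution in $Y^r_T$, and $\|y\|_{Y^r_T}\le C(\|f\|_{L^r}+\|\zeta\|_{W^{2-2/r,r}})$.
\item[(b)] $Y^p_T$ embeds continuously in $C(\overline Q_T)$, and $\sup_t\|y(t)\|_{H^1(\Omega)}\le C\|y\|_{Y^2_T}$ for $y\in Y^2_T$.
\item[(c)] Let $s>N+2$. If $\zeta=0$ and $f=\operatorname{div}_x\mathbf f$ with $\mathbf f\in C^\infty(\overline Q_T)^N$, then the solution in (a) satisfies $\|y\|_{L^\infty}\le C\|\mathbf f\|_{L^s(Q_T)}$.
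\end{itemize}
\end{lemma}

The state of a feasible triple solves $y_t+Ay=u-\psi(x,t,y)\in L^p(Q_T)$. By existence for $r=p$ and uniqueness for $r=2$, it belongs to $Y^p_T$.

\section{Main results}

Fix $z_*=(T_*,y_*,u_*)\in\Phi$. Put $Q=Q_{T_*}$ and
\[
Y_0^r=\{y\in Y^r_{T_*}:y(0)=0\},\quad Z=\R\times Y^p_0\times L^\infty(Q),\quad K=\{v\in L^\infty(Q):a\le v\le b\}.
\]
The values of the data along $z_*$ are written $L[\cdot]$, $g[\cdot]$, $\psi[\cdot]$ and $\psi_i[\cdot]$. Derivatives without arguments are also evaluated along $z_*$. For a direction $d=(T,y,u)$ we set
\[
\tau=T/T_*,\qquad \xi_d=(\tau t,y,u),\qquad \eta_d=(T,y(T_*)).
\]
For instance, $g'\xi_d=g_t\tau t+g_yy+g_uu$ and $\psi'\xi_d=\psi_t\tau t+\psi_yy$. The linearized state equation is
\begin{equation}\label{lin}
y_t+Ay+\psi'\xi_d-u+\tau(Ay_*+\psi[\cdot]-u_*)=0.
\end{equation}
For $\gamma>0$, the mixed constraint is almost active and almost degenerate on the set
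\[
D_\gamma=\{(x,t)\in Q:\ |g_u|<\gamma,\ \min(g[\cdot]-a,\,b-g[\cdot])<\gamma\}.
\]

\begin{itemize}
\item[$(H4)$] $L$ and $g$ are uniformly $C^2$, and $L(\cdot,0,0,0)\in L^1(\Omega)$, so that $J$ is finite. The functionals $\psi_i=\psi_i(T,\zeta)$, $0\le i\le m$, are $C^2$ on $[0,\infty)\times C(\overline\Omega)$.
\item[$(H5)$] $D_\gamma$ is a null set for some $\gamma>0$.
\item[$(H6)$] Some solution $\hat d\in Z$ of \eqref{lin} satisfies $\psi_i[\cdot]+\psi_i'\eta_{\hat d}<0$ for $1\le i\le m$ and $g[\cdot]+g'\xi_{\hat d}\in\inte K$.
\item[$(H7)$] For $0\le i\le m$, the forms $\psi_i'$ and $\psi_i''$ are bounded for the norm of $\R\times L^2(\Omega)$. Moreover, $\psi_i''(T,\zeta)\to\psi_i''$ in the corresponding norm of bilinear forms as $(T,\zeta)\to(T_*,y_*(T_*))$ in $\R\times C(\overline\Omega)$.
\end{itemize}

Hypothesis $(H5)$ holds if $1/g_u\in L^\infty(Q)$, as in \cite[Example 3.1]{KKR}. Hypothesis $(H7)$ holds for $\psi_i(T,\zeta)=\int_\Omega f_i(x,T,\zeta(x))\,dx$ with $f_i$ uniformly $C^2$.

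\begin{definition}[\cite{KKR}]
For $(T,y,u)\in\Phi$ put $y_e(x,t)=y(x,\min(t,T))$ and
\[
\operatorname{dist}[(T,y,u),z_*]=|T-T_*|+\sup_{\overline\Omega\times[0,\infty)}|y_e-y_{*e}|+\operatorname*{ess\,sup}_{Q}|u(x,Tt/T_*)-u_*(x,t)|.
\]
We call $z_*$ \emph{locally optimal} if it minimizes $J$ among the feasible triples within some positive distance of it.
\end{definition}

Let $\mathcal C_0$ consist of all $d\in Z$ such that
\begin{itemize}
\item[$(c_1)$] $\psi_0'\eta_d+\int_Q(\tau L[\cdot]+L'\xi_d)\le0$;
\item[$(c_2)$] $d$ solves \eqref{lin};
\item[$(c_3)$] $\psi_i'\eta_d\le0$ for every $i\ge1$ with $\psi_i[\cdot]=0$;
\item[$(c_4)$] $g'\xi_d\in\operatorname{cone}(K-g[\cdot])$.
\end{itemize}
The \emph{critical cone} $\mathcal C$ is the closure of $\mathcal C_0$ in $Z$.

\begin{definition}
A \emph{multiplier} is a tuple $(\lambda,\mu,\varphi,e)$ with
\[
\lambda\ge0,\quad \mu\in\R^m,\quad \varphi\in L^q(Q)\cap L^1(0,T_*;W^{1,1}_0(\Omega)),\quad e\in L^\infty(Q)^*,\quad(\lambda,\mu,e)\ne0,
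\]
that satisfies the following conditions, in which $\mu_0:=\lambda$.

\smallskip\noindent
$(i)$ (adjoint equation)
\[
-\varphi_t+A\varphi+\psi_y\varphi=-\lambda L_y-g_ye,\qquad \varphi|_{\Sigma_{T_*}}=0,\qquad \varphi(T_*)=-\sum_{i=0}^m\mu_i\psi_{i\zeta},
\]
in the sense of the Green formula
\begin{equation}\label{green}
\int_Q\varphi\,(y_t+Ay+\psi_yy)=-\lambda\int_QL_yy-\langle e,g_yy\rangle-\sum_{i=0}^m\mu_i\psi_{i\zeta}\,y(T_*)\qquad\forall y\in Y^p_0.
\end{equation}
$(ii)$ (condition for $u_*$) $\ \int_Q(\lambda L_u-\varphi)u+\langle e,g_uu\rangle=0$ for all $u\in L^\infty(Q)$.

\smallskip\noindent
$(iii)$ (condition for $T_*$)
\[
\int_Qt(\lambda L_t+\varphi\psi_t)+\langle e,tg_t\rangle=-\int_Q\big(\lambda L[\cdot]+\varphi(Ay_*+\psi[\cdot]-u_*)\big)-T_*\sum_{i=0}^m\mu_i\psi_{iT}.
\]
$(iv)$ (complementarity) $\ \mu_i\ge0$ and $\mu_i\psi_i[\cdot]=0$ for $1\le i\le m$, and $e\in N(K,g[\cdot])$.
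\end{definition}

Each multiplier defines the quadratic form
\begin{equation}\label{form}
\begin{split}
\mathcal B(d)={}&\sum_{i=0}^m\mu_i\psi_i''[\eta_d,\eta_d]+\int_Q(\lambda L''+\varphi\psi'')[\xi_d,\xi_d]+\langle e,g''[\xi_d,\xi_d]\rangle\\
&+2\tau\int_Q\big(\lambda L'\xi_d+\varphi(Ay+\psi'\xi_d-u)\big).
\end{split}
\end{equation}

\begin{theorem}\label{nec}
Assume $(H1)$--$(H4)$, and let $z_*$ be locally optimal.
\begin{itemize}
\item[(a)] For every $d\in\mathcal C$ there is a multiplier with $\mathcal B(d)\ge0$.
\item[(b)] For every multiplier there is $\tilde e\in L^1(Q)$ such that
\begin{equation}\label{pointwise}
\lambda L_u-\varphi+\tilde eg_u=0,\qquad \tilde e\in N([a,b],g[\cdot])\qquad\text{a.e. in }Q,
\end{equation}
and $\langle e,v\rangle=\int_Q\tilde ev$ whenever $v\in L^\infty(Q)$ vanishes a.e. on some $D_\gamma$.

If $(H5)$ holds, then $e=\tilde e\in L^q(Q)$. In that case the left side of $(iii)$ equals $\int_0^{T_*}\phi\,dt$, where $\phi$ is the absolutely continuous solution of
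\begin{equation}\label{phi}
\phi'(t)=-\int_\Omega(\lambda L_t+\varphi\psi_t+eg_t)\,dx,\qquad\phi(T_*)=0.
\end{equation}
\item[(c)] If $(H6)$ holds, then every multiplier has $\lambda>0$. For every $d\in\mathcal C$, the maximum of $\mathcal B(d)$ over the multipliers with $\lambda=1$ is attained and is nonnegative.
\end{itemize}
\end{theorem}

For the sufficient conditions, let $\mathcal C'$ consist of all $d\in\R\times Y^2_0\times L^2(Q)$ that satisfy $(c_1)$--$(c_3)$ and
\begin{itemize}
\item[$(c_4')$] $g'\xi_d\ge0$ a.e. on $\{g[\cdot]=a\}$, and $g'\xi_d\le0$ a.e. on $\{g[\cdot]=b\}$.
\end{itemize}

\begin{theorem}\label{suf}
Assume $(H1)$--$(H5)$ and $(H7)$. Let $(1,\mu,\varphi,e)$ be a multiplier at $z_*\in\Phi$ with $e\in L^1(Q)$, and suppose that
\begin{itemize}
\item[$(v)$] $\mathcal B(d)>0$ for every nonzero $d=(T,y,u)\in\mathcal C'$ with $\int_Q|e|u^2<\infty$;
\item[$(vi)$] $L_{uu}+eg_{uu}\ge\Lambda_0$ a.e. in $Q$ for some $\Lambda_0>0$.
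\end{itemize}
Then there are $\varepsilon_0,\kappa_0>0$ such that
\[
J(T,y,u)\ge J(z_*)+\kappa_0\Big((T-T_*)^2+\frac1{T_*}\int_Q|u(x,Tt/T_*)-u_*(x,t)|^2\,dxdt\Big)
\]
for all $(T,y,u)\in\Phi$ with $\operatorname{dist}[(T,y,u),z_*]\le\varepsilon_0$.
\end{theorem}

The proof shows that $\mathcal B(d)$ is well defined for the directions in $(v)$.

\begin{remark}
Under $(H5)$, conditions $(i)$--$(iv)$, \eqref{pointwise}, \eqref{phi} and $\mathcal B(d)\ge0$ are the conclusions of \cite[Theorem 3.1]{KKR}. In $(iii)$ we have corrected the misprint $\psi_{i\zeta}$ for $\psi_{iT}$. Part (a) holds on all of $\mathcal C$ without $(H6)$, whereas \cite{KKR} treats only $\mathcal C_0$ in that case. The assumption $\psi_y\ge0$ of \cite{KKR} is not needed.

Our $(H3)$ and $(H6)$ are those of \cite{KKR}. The uniform $C^2$ property in $(H2)$ and $(H4)$ follows from the Lipschitz conditions imposed there.\footnote{For $\ell=L,g$, the list in \cite{KKR} omits $\ell_{ty}$ and $\ell_{tu}$. Since $\ell_{tt}$ is Lipschitz, Taylor's formula in $t$ shows that $\ell_{ty}$ is uniformly within $O(\delta)$ of the Lipschitz function $(\ell_y(x,t+\delta,y,u)-\ell_y(x,t,y,u))/\delta$. So it is uniformly continuous, and the same holds for $\ell_{tu}$.} Thus the only changes that restrict the data are in $(H1)$, $(H5)$ and $(H7)$.
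\end{remark}

The following examples justify these changes and are not used in the proofs. In all of them $\Omega$ is the unit ball, $\psi=0$, $y_0=0$, $m=1$, $\psi_1=-1$ and $z_*=(1,0,0)$. Unless stated otherwise, $A=-\Delta$ and $[a,b]=[-1,1]$. The function
\[
c_0(x)=\big(1-\log(1-|x|^2)\big)^{-1}
\]
takes values in $(0,1]$ and tends to $0$ at $\Gamma$, while $1/c_0\in L^r(\Omega)$ for all $r<\infty$.

\begin{example}[continuous coefficients]\label{ex-a}
Let $Ay=-D_1(\alpha(x_1)D_1y)-\sum_{j\ge2}D_j^2y$, where $\alpha\in C[-1,1]$ is positive and nowhere differentiable. Suppose $\zeta\in H^2(\Omega)\cap H^1_0(\Omega)$ and $A\zeta\in L^2(\Omega)$. On almost every chord parallel to the $x_1$-axis, both $D_1\zeta$ and $\alpha D_1\zeta$ are absolutely continuous. Near a point where $D_1\zeta\neq0$, their quotient $\alpha$ would be absolutely continuous too, which is impossible. Hence $\zeta=0$, and $\Phi=\{(T,0,0):T>0\}$.

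Take $J=\int_{Q_T}u$ and $g=u$. Then $z_*$ is a global minimizer, and $(H6)$ holds with $\hat d=0$. But $(iv)$ gives $e=0$, $(ii)$ gives $\varphi\equiv\lambda$, and the boundary condition forces $\lambda=0$. So there is no multiplier with $\lambda=1$.
\end{example}

\begin{example}[necessity when $1/g_u\in L^p$]\label{ex-nec}
Let $J=\psi_0=-T$ and $g=t+c_0(x)u$. Then $1/g_u\in L^r$ for all $r<\infty$ along every feasible triple. Since controls are bounded and $c_0\to0$ at $\Gamma$, feasibility implies $T\le1$. Thus $z_*$ is a global minimizer, and $(H6)$ holds with $\hat d=(-1,0,0)$.

Suppose a multiplier has $e\in L^1(Q)$. Then $(i)$ gives $\varphi=0$, $(ii)$ gives $e=0$, and $(iii)$ gives $\lambda=0$, contrary to \cite[Theorem 3.1]{KKR}. The argument in \cite{KKR} divides an identity in $(L^\infty)^*$ by $g_u$, and this loses the part of $e$ carried by the sets $D_\gamma$. For an unavoidable singular multiplier in an ordinary control problem with $g_u\equiv0$, see \cite[Example 3.3]{BC}.
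\end{example}

\begin{example}[sufficiency when $1/g_u\in L^p$]\label{ex-suf}
Let $J=(T-1)^2+\int_{Q_T}(u^2-u)$, $g=c_0u-u^4$ and $[a,b]=[-1,0]$. At almost every point a feasible control satisfies $u\le0$ or $u^3\ge c_0$, so $|g_u|\ge c_0$ along every feasible triple. The tuple $(1,0,0,1/c_0)$ is a multiplier, and $L_{uu}+eg_{uu}=2$. On $\mathcal C'$ we have $u=0$, $y=0$ and $\mathcal B(d)=2T^2$. Thus $(v)$ and $(vi)$ hold. Nevertheless, for $T=1$ and each $s\in(0,1)$, the control $u=s\mathbf 1_{\{c_0<s^3\}}$ is feasible and has $J<0$. So $z_*$ is not locally optimal.
\end{example}

\begin{example}[the terminal functional]\label{ex-term}
Let $N=3$, $g=u$, $L=u^2$ and $\psi_0(T,\zeta)=(T-1)^2-\|\zeta\|_{L^{18}}^{9/4}$. By H\"older's inequality, the second derivative of the last term on $C(\overline\Omega)$ is $O(\|\zeta\|_{L^{18}}^{1/4})$, so $\psi_0$ is $C^2$. At each point its first two derivatives are bounded for the $L^2$ norm, which is what \cite{KKR} requires. For the multiplier $(1,0,0,0)$ we have $\mathcal B(d)=2T^2+2\int_Qu^2$, so $(v)$ and $(vi)$ hold.

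Choose $\chi\in C_c^\infty(\Omega\times(-1,1))$ with $\chi(\cdot,0)\ne0$. For small $s,r>0$ put $T=1$, $y=sr^2\chi(x/r,(t-1)/r^2)$ and $u=y_t-\Delta y$. Then $|y|+|u|\le Cs$ and
\[
J=C_1s^2r^5-C_2s^{9/4}r^{39/8},\qquad C_1,C_2>0.
\]
For each $s$ this is negative when $r$ is small. So $z_*$ is not locally optimal.
\end{example}

\section{Reduced problem}

From now on $(H1)$--$(H4)$ are assumed. For $z=(T,y,u)\in z_*+Z$ with $T>0$, put $\theta=T/T_*$ and
\begin{align*}
\widehat J(z)&=\psi_0(T,y(T_*))+\theta\int_QL(x,\theta t,y,u),& H_i(z)&=\psi_i(T,y(T_*)),\\
F(z)&=y_t+\theta\big(Ay+\psi(x,\theta t,y)-u\big),& G(z)&=g(x,\theta t,y,u).
\end{align*}
The rescaling $(T,\bar y,\bar u)\mapsto z=(T,\bar y(x,\theta t),\bar u(x,\theta t))$ turns $J$ into $\widehat J$ and maps $\Phi$ bijectively onto
\[
\Phi_1=\{z:\ F(z)=0,\ H_i(z)\le0\ (1\le i\le m),\ G(z)\in K\}.
\]
Write $\|(T,y,u)\|_\infty=|T|+\|y\|_{L^\infty}+\|u\|_{L^\infty}$.

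\begin{lemma}\label{dist}
Under this rescaling, $\operatorname{dist}[(T,\bar y,\bar u),z_*]\to0$ if and only if $\|z-z_*\|_\infty\to0$.
\end{lemma}

\begin{proof}
We have $\bar y_e(x,t)=y(x,\min(t/\theta,T_*))$ and $|\min(t/\theta,T_*)-\min(t,T_*)|\le|T-T_*|$. So the two quantities differ by at most $\omega(|T-T_*|)$, where $\omega$ is the modulus of continuity of $y_*$. Both are at least $|T-T_*|$.
\end{proof}

By Taylor's formula and Lemma \ref{linear}(b), the maps $\widehat J$, $H_i$, $F$ and $G$ are $C^2$, with values in $\R$, $\R$, $L^p(Q)$ and $L^\infty(Q)$. Their derivatives at $z_*$ in a direction $d$ are the left sides of $(c_1)$, $(c_3)$, \eqref{lin} and $(c_4)$, respectively. Define
\[
\Theta=(\widehat J-\widehat J(z_*),H_1,\dots,H_m,G),\qquad P=(-\infty,0]^{m+1}\times K\subset\R^{m+1}\times L^\infty(Q).
\]
The set $P$ is convex, and it has interior points because $a<b$. For $\nu=(\lambda,\mu,e)$ and $\varphi\in L^q(Q)$, the Lagrange function is
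\[
\mathcal L(z)=\langle\nu,\Theta(z)\rangle+\int_Q\varphi F(z).
\]
The conditions of Section 3 now have the following meaning.
\begin{itemize}
\item $\nu\in N(P,\Theta(z_*))$ is equivalent to $\lambda\ge0$ and $(iv)$.
\item The $y$-, $u$- and $T$-components of $\mathcal L'(z_*)=0$ are \eqref{green}, $(ii)$ and $(iii)$.
\item $\mathcal L''(z_*)[d,d]=\mathcal B(d)$. At another point $z$, the second derivative is given by \eqref{form} with the derivatives of the data taken along $z$ and the first integral multiplied by $\theta$.
\end{itemize}

The next lemma eliminates the state equation.

\begin{lemma}\label{param}
There is a $C^2$ map $S$ from a neighborhood of $0$ in $\R\times L^\infty(Q)$ into $z_*+Z$ such that $S(0)=z_*$ and $F\circ S=0$. For every $d=(T,y,u)\in\ker F'(z_*)$,
\[
S'(0)h_d=d,\qquad\text{where } h_d=(T,u-\psi'\xi_d).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{linear}(a) and the Neumann series, $\partial_t+\theta A:Y^p_0\to L^p(Q)$ is invertible for $\theta$ near $1$, and the inverse is analytic in $\theta$. Define $S(\sigma,w)=(T_*+\sigma,y,u)$ by $\theta=1+\sigma/T_*$ and
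\begin{equation}\label{S}
y=y_*+(\partial_t+\theta A)^{-1}\big(\theta w+(\theta-1)\partial_ty_*\big),\qquad
u=u_*+w+\psi(x,\theta t,y)-\psi[\cdot].
\end{equation}
This map is $C^2$, and substitution gives $F(S(\sigma,w))=\theta F(z_*)=0$. Its derivative sends $(T,w)$ to the direction $d=(T,y,u)\in Z$ determined by
\[
y_t+Ay=w+\tau\partial_ty_*,\qquad u=w+\psi'\xi_d.
\]
Since $\partial_ty_*=-(Ay_*+\psi[\cdot]-u_*)$, every solution of \eqref{lin} satisfies these equations with $w=u-\psi'\xi_d$.
\end{proof}

\section{Proof of main results}

Derivatives of $\Theta$, $F$, $\mathcal L$ and their components are taken at $z_*$ unless another point is shown.

\subsection{Proof of Theorem \ref{nec}}

\noindent{\bf Step 1.} Separation.

Put $\Psi=\Theta\circ S$. If $\Psi(h)\in\inte P$, then $S(h)\in\Phi_1$ has smaller cost than $z_*$. By local optimality and Lemma \ref{dist}, this does not happen for small $h$. For $d\in\mathcal C_0$, conditions $(c_1)$--$(c_4)$ give
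\[
\Psi(0)+s\Psi'(0)h_d=\Theta(z_*)+s\Theta'd\in P\qquad\text{for small }s>0.
\]
Since $d\mapsto h_d$ is continuous, Lemma \ref{sep} applies to $h_d$ for every $d\in\mathcal C$. With Lemma \ref{param}, it gives $\nu=(\lambda,\mu,e)\ne0$ such that $\langle\nu,\Psi''(0)[h_d,h_d]\rangle\ge0$ and
\begin{equation}\label{nu}
\nu\in N(P,\Theta(z_*)),\qquad \nu\circ\Theta'=0\ \text{ on }\ker F'.
\end{equation}

\noindent{\bf Step 2.} The adjoint state.

Let $\nu\neq0$ be any solution of \eqref{nu}. The operator $F_y=\partial_t+A+\psi_y$ is an isomorphism of $Y^p_0$ onto $L^p(Q)$. Hence the right side of \eqref{green} is a bounded linear functional of $F_yy\in L^p(Q)$, and exactly one $\varphi\in L^q(Q)$ satisfies \eqref{green}.

With this $\varphi$, the derivative $\mathcal L'$ vanishes on $\{0\}\times Y^p_0\times\{0\}$. It also vanishes on $\ker F'$, by \eqref{nu}. These two subspaces span $Z$ because $F_y$ is onto. So $\mathcal L'=0$, which gives $(ii)$ and $(iii)$. Differentiating $\langle\nu,\Psi\rangle=\mathcal L\circ S$ twice and using $\mathcal L'=0$, we obtain
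\begin{equation}\label{hess}
\langle\nu,\Psi''(0)[h_d,h_d]\rangle=\mathcal L''[d,d]=\mathcal B(d)\qquad\forall d\in\ker F'.
\end{equation}

The right side of \eqref{green} is bounded by $C\|y\|_{L^\infty}$. Fix $s>N+2$, with conjugate exponent $s'<q$. Lemma \ref{linear}(c) gives
\[
\Big|\int_Q\varphi\operatorname{div}_x\mathbf f\Big|\le C\|\mathbf f\|_{L^s(Q)}\qquad\forall\,\mathbf f\in C_c^\infty(\R^N\times(0,T_*))^N.
\]
Thus the extension of $\varphi$ by zero has its spatial gradient in $L^{s'}(\R^N\times(0,T_*))$, and so $\varphi\in L^{s'}(0,T_*;W^{1,s'}_0(\Omega))$. Therefore $(\lambda,\mu,\varphi,e)$ is a multiplier. Together with Step 1 and \eqref{hess}, this proves (a).

\medskip\noindent{\bf Step 3.} The multiplier of the mixed constraint.

Given a multiplier, put $\tilde e=(\varphi-\lambda L_u)/g_u$ where $g_u\ne0$, and $\tilde e=0$ elsewhere. Testing $(ii)$ with functions supported in $\{g_u=0\}$ shows that $\varphi=\lambda L_u$ there. This gives the equation in \eqref{pointwise}.

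If $v\in L^\infty(Q)$ vanishes outside $E_\gamma=\{|g_u|\ge\gamma\}$, then $(ii)$ with $u=v/g_u$ yields $\langle e,v\rangle=\int_Q\tilde ev$. Hence $\int_{E_\gamma}|\tilde e|\le\|e\|$ for all $\gamma>0$, and $\tilde e\in L^1(Q)$. Let $k\in K$ equal $b$ on $E_\gamma\cap\{\tilde e>0\}$, $a$ on $E_\gamma\cap\{\tilde e<0\}$, and $g[\cdot]$ elsewhere. By $(iv)$,
\[
0\ge\langle e,k-g[\cdot]\rangle=\int_Q|\tilde e|\,|k-g[\cdot]|.
\]
As $\gamma$ is arbitrary, the inclusion in \eqref{pointwise} follows.

If $v$ vanishes outside $\{a+\gamma\le g[\cdot]\le b-\gamma\}$, then $g[\cdot]\pm\varepsilon v\in K$ for small $\varepsilon$, so $\langle e,v\rangle=0=\int_Q\tilde ev$. A bounded function that vanishes on $D_\gamma$ is the sum of one of this kind and one that vanishes outside $E_\gamma$. So it too satisfies $\langle e,v\rangle=\int_Q\tilde ev$.

Under $(H5)$ this means $e=\tilde e$. Moreover, $|g_u|\ge\gamma$ a.e. on $\{\tilde e\ne0\}$, so $\tilde e\in L^q(Q)$. Finally, $\int_0^{T_*}\phi\,dt=-\int_0^{T_*}t\phi'\,dt$ is the left side of $(iii)$. This proves (b).

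\medskip\noindent{\bf Step 4.} Normality.

Every multiplier satisfies $\mathcal L'=0$, hence \eqref{nu}. Write $H=(H_1,\dots,H_m)$. By $(H6)$, the set $(-\infty,0]^m\times K$ contains a ball of some radius $\delta>0$, in the maximum norm, around $(H(z_*)+H'\hat d,\,G(z_*)+G'\hat d)$. Testing $(iv)$ with this ball and using $\langle\nu,\Theta'\hat d\rangle=0$, we get
\[
\delta\Big(\sum_{i=1}^m\mu_i+\|e\|\Big)\le-\mu\cdot H'\hat d-\langle e,G'\hat d\rangle=\lambda\widehat J'\hat d.
\]
Since $\nu\ne0$, we must have $\lambda>0$. The solutions of \eqref{nu} with $\lambda=1$ therefore form a bounded, weak$^*$ closed set, which is weak$^*$ compact. By Step 2 they correspond exactly to the multipliers with $\lambda=1$. By \eqref{hess}, $\mathcal B(d)$ is a weak$^*$ continuous function of $\nu$. So it attains its maximum, which is nonnegative by (a). This proves (c). \qed

\subsection{Proof of Theorem \ref{suf}}

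\noindent{\bf Step 1.} A norm adapted to the multiplier.

Let $\chi=1/g_u$ on $\{e\ne0\}$ and $\chi=0$ elsewhere. Since $e\in L^1(Q)$, conditions $(ii)$ and $(iv)$ amount to \eqref{pointwise} with $\tilde e=e$. Hence $e=\chi(\varphi-L_u)$, and $\chi$ is bounded by $(H5)$. Now \eqref{green} becomes
\[
\int_Q\varphi f=\int_Q(\chi g_yL_u-L_y)y-\sum_{i=0}^m\mu_i\psi_{i\zeta}\,y(T_*),\qquad f:=y_t+Ay+(\psi_y+\chi g_y)y.
\]
By $(H7)$ and Lemma \ref{linear}, the right side is bounded by $C\|f\|_{L^2}$, and $f$ ranges over $L^p(Q)$. Thus $\varphi,e\in L^2(Q)$.

Put $\beta=1+|e|$, so that $|\varphi|\le C\beta$. We work in the Hilbert space
\[
\mathcal H=\R\times Y^2_0\times L^2(Q,\beta\,dxdt),
\]
with norm $\|\cdot\|$. The space $Y^2_0$ embeds compactly in $L^2(Q)$ and, by Lemma \ref{linear}(b), continuously in $L^6(Q)$. So it embeds compactly in $L^4(Q)$, and hence in $L^2(Q,\beta\,dxdt)$. The map $y\mapsto y(T_*)\in L^2(\Omega)$ is compact too, by Lemma \ref{linear}(b) and Rellich's theorem. From \eqref{form} it follows that $\mathcal B$ is bounded on $\mathcal H$ and
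\begin{equation}\label{split}
\mathcal B(d)=\mathcal B_0(d)+\int_Q(L_{uu}+eg_{uu})u^2.
\end{equation}
Here $\mathcal B_0$ is weakly sequentially continuous, because each of its terms has a factor $T$, $y$ or $y(T_*)$.

Let $z\in z_*+Z$ with $\|z-z_*\|_\infty\to0$. Since $\int_Q\beta|\xi_d|^2\le C\|d\|^2$, hypotheses $(H2)$, $(H4)$ and $(H7)$ show that $|(\mathcal L''(z)-\mathcal L'')[d,d]|\le o(1)\|d\|^2$, uniformly in $d\in Z$. As $\mathcal L'=0$,
\begin{equation}\label{taylor}
\mathcal L(z)-\mathcal L(z_*)=\tfrac12\mathcal B(z-z_*)+o(\|z-z_*\|^2).
\end{equation}
Likewise, the first-order Taylor remainders of $\widehat J$ and $H_i$ in $\R$, and of $F$ and $G$ in $L^2(Q)$, are $O(\|z-z_*\|_\infty\|z-z_*\|)$.

\medskip\noindent{\bf Step 2.} A limiting critical direction.

Suppose the conclusion fails. By Lemma \ref{dist}, there are $z_n=z_*+\rho_nd_n\in\Phi_1$, with $\rho_n>0$, $d_n=(T_n,y_n,u_n)$ and $\|d_n\|=1$, such that $\|z_n-z_*\|_\infty\to0$ and
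\[
\widehat J(z_n)-\widehat J(z_*)<\frac{\rho_n^2}{n}\big(T_n^2+\|u_n\|^2_{L^2}\big).
\]
The right side is both $o(\rho_n)$ and $o(\rho_n^2)$. Passing to a subsequence, we may assume $d_n\rightharpoonup d$ in $\mathcal H$.

Divide the first-order expansions by $\rho_n$. This gives $F'd_n\to0$ in $L^2(Q)$ and shows that $d$ satisfies $(c_1)$--$(c_3)$. The functions $(G(z_n)-G(z_*))/\rho_n$ have the signs required in $(c_4')$ and converge weakly in $L^2(Q)$ to $g'\xi_d$. Hence $d\in\mathcal C'$.

\medskip\noindent{\bf Step 3.} The contradiction.

Put $\sigma_n=\rho_n^{-2}\int_Q|e|\,|G(z_n)-G(z_*)|$. Feasibility and $(iv)$ give
\[
\widehat J(z_n)-\widehat J(z_*)\ge\mathcal L(z_n)-\mathcal L(z_*)+\rho_n^2\sigma_n.
\]
By \eqref{taylor},
\begin{equation}\label{last}
\limsup_{n\to\infty}\big(\tfrac12\mathcal B(d_n)+\sigma_n\big)\le0.
\end{equation}
By \eqref{split} and $(vi)$, $\mathcal B$ is weakly sequentially lower semicontinuous. So $\mathcal B(d)\le0$, and $(v)$ forces $d=0$. Then $T_n\to0$ and $\mathcal B_0(d_n)\to0$. Now \eqref{last} and $(vi)$ give $\|u_n\|_{L^2}\to0$ and $\sigma_n\to0$. Since $F'd_n\to0$, Lemma \ref{linear}(a) gives $y_n\to0$ in $Y^2_0$.

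On $\{e\ne0\}$ we have $|g_u|\ge\gamma$. For large $n$, the mean value theorem therefore yields
\[
|u_n|\le C\big(\rho_n^{-1}|G(z_n)-G(z_*)|+|T_n|+|y_n|\big)\qquad\text{a.e. on }\{e\ne0\}.
\]
Since $|G(z_n)-G(z_*)|\le b-a$, it follows that
\[
\int_Q|e|u_n^2\le C\sigma_n+C\int_Q\beta\,(T_n^2+y_n^2)\to0.
\]
Thus $\|d_n\|\to0$, which contradicts $\|d_n\|=1$. \qed

\end{document}
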